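# Maximizing rank-dependent margins for ordinal regression

Claude

*Autonomous unpublished manuscript*

**Abstract** An ordinal classifier consists of a score function and thresholds that define $R$ ranks. Carrizosa and Martin-Barragan (2011) showed that, if one upgrading and one downgrading margin are maximized, all Pareto-optimal classifiers come from a single convex problem by moving the thresholds. They asked what happens when the importance of an error depends, asymmetrically, on the ranks involved. We answer this question for every weighted grouping of the $R(R-1)$ types of error into criteria. The grouping has an index $r\le 2R-3$, which depends neither on the data nor on the norm. The Pareto-optimal classifiers are described through convex problems with $r-1$ parameters, and the dimension $r-1$ is attained for every grouping. Moreover, one score function always reproduces every attainable vector of margins within a factor $r$, by a change of thresholds only. The earlier theorem is the case $r=1$. When all types of error are kept apart, the factor is $2R-3$, and it is best possible. The description and the upper bounds extend to soft margins.

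**Keywords** Multiobjective optimization · Ordinal regression · Support Vector Machines · Approximate Pareto sets

## 1 Introduction

Credit ratings, stages of a disease and levels of alert are all predicted on ordered scales. The errors made on such a scale differ in importance. Taking an advanced disease for a moderate one is not the same as taking it for a mild one, and neither error is equivalent to its reverse. With $R$ ranks there are $R(R-1)$ types of error, and their costs are seldom known when the classifier is trained.

In Support Vector Machines (SVM), protection against an error is measured by a margin, so unknown costs lead to the simultaneous maximization of several margins. Carrizosa and Martin-Barragan (2011) use two, one for all upgrading errors and one for all downgrading errors. By their main result (Theorem 7 and Corollary 8), the Pareto-optimal classifiers are the optimal solutions of one scalar problem, with all thresholds shifted by a common amount in a prescribed range. Thus a score function can be trained before the costs are known. Their paper ends by raising the case of rank-dependent, asymmetric costs.

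We treat that case, together with all the intermediate ones in which errors are grouped and weighted. The answer is governed by one integer, the *index* $r$ of the system of criteria.

- For any norm, the Pareto-optimal classifiers are characterized through finitely many families of convex problems with at most $r-1$ parameters each (Theorem 5).
- For strictly convex norms, the Pareto-optimal score functions, once normalized, form a set of dimension at most $r-1$. For every system, some Euclidean data set gives equality (Theorem 6). This tells exactly when one score function generates the whole Pareto set (Corollary 7).
- For any norm, there is one score function that matches every separating classifier within a factor $r$ in all criteria, once its thresholds are adjusted (Theorem 9).

The biobjective model has $r=1$. The model with all $R(R-1)$ margins has $r=2R-3$, so the loss from training a single score function is linear in $R$, although the number of criteria is quadratic. For six natural groupings we compute $r$ and show that the factor $r$ is optimal. We also show that, for these groupings, a factor $1+\varepsilon$ takes on the order of $\varepsilon^{-(r-1)}$ score functions in the worst case.

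Section 2 discusses earlier work. Section 3 defines the margins and the index. The results for separable classes are in Sect. 4, and those for soft margins are in Sect. 5. Two examples are given in Sect. 6, and Sect. 7 concludes. The proofs are collected in the Appendix.

## 2 Margins and multiple criteria. Earlier work

The standard SVM models for ordinal regression have a single objective. Herbrich et al. (1999) separate differences of objects with distinct ranks. Shashua and Levin (2003) maximize either the smallest gap between consecutive classes or the sum of these gaps, and Chu and Keerthi (2007) give soft-margin models with ordered thresholds. Known costs can be incorporated through the reduction of Li and Lin (2007).

For unknown costs, the description of the Pareto set by translations was obtained for two classes by Carrizosa and Martín-Barragán (2006), and for upgrading and downgrading margins by Carrizosa and Martin-Barragan (2011). The latter is the closest result to ours, and we follow its use of max-min scalarizations. We are not aware of a later description covering rank-dependent margins in the ordinal model.

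Multiobjective models also exist for unordered classes. Tatsumi et al. (2007) maximize one geometric margin for each unordered pair of classes; see Tatsumi and Tanino (2014) for a survey. Liu et al. (2021) pass to a space of higher dimension and characterize the Pareto-optimal solutions of the resulting model. These classifiers have one score function per class, whereas ours have a single score function for all ranks.

Three ideas are borrowed from other areas. Multiplicative approximation of Pareto sets by grids goes back at least to Papadimitriou and Yannakakis (2000). Maximizing a sum of logarithms to balance several objectives is the bargaining solution of Nash (1950), also known as proportional fairness (Kelly 1997). Finally, Theorem 9 rests on a Helly-type lemma for the fibres of a continuous map. Results of this kind are found in Karasev (2012), Crabb (2023) and Holmsen and Hubard (2026). We prove the version we need and claim no novelty for it.

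## 3 Rank-dependent margins for separable classes

A finite training set is divided into nonempty classes $I^1,\dots,I^R$, with $R\ge2$. Object $u$ has predictor vector $x^u\in\mathbb R^p$. A classifier $(\omega,\beta)$ ranks $x$ by comparing the score $\omega^\top x$ with thresholds $\beta^1\le\dots\le\beta^{R-1}$.

We write $\|\cdot\|$ for an arbitrary norm and $|\cdot|$ for the Euclidean norm. A norm is strictly convex if its unit sphere contains no segment. Inequalities between vectors are coordinatewise, and $y'\gneq y$ means $y'\ge y$ and $y'\neq y$.

Put
$$a_c(\omega)=\min_{u\in I^c}\omega^\top x^u,\qquad b_c(\omega)=\max_{u\in I^c}\omega^\top x^u .$$
The classifier is *separating* if $b_k(\omega)<\beta^k<a_{k+1}(\omega)$ for all $k<R$. Outside Sect. 5, we assume that such a classifier exists. An error of type $(c,d)$ assigns rank $d$ to an object of rank $c\ne d$. It is *adjacent* if $|c-d|=1$.

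**Definition 1** The margin of a separating classifier against errors of type $(c,d)$ is
$$\rho_{cd}(\omega,\beta)=\frac{\beta^{d-1}-b_c(\omega)}{\|\omega\|}\ \text{ if } c<d,\qquad \rho_{cd}(\omega,\beta)=\frac{a_c(\omega)-\beta^{d}}{\|\omega\|}\ \text{ if } c>d. \tag{1}$$
A *system of criteria* is a family of weights $\lambda^i_{cd}\ge0$, $i=1,\dots,q$, such that every $i$ has a positive weight and every adjacent type has a positive weight for some $i$. Its criteria are
$$\rho^i=\min\{\rho_{cd}/\lambda^i_{cd}:\lambda^i_{cd}>0\},\qquad \rho=(\rho^1,\dots,\rho^q).$$

Thus $\rho_{cd}$ is the distance, in the dual norm, from class $c$ to the region of rank $d$.

**Example 2** A *grouping* is a partition of the types of error into $q$ groups, with $\lambda^i_{cd}=1$ if $(c,d)$ is in group $i$ and $\lambda^i_{cd}=0$ otherwise. Grouping by the sign of $d-c$ gives the upgrading and downgrading margins. Grouping by the unordered pair $\{c,d\}$ corresponds to symmetric costs. In the *full grouping*, each type is a group by itself.

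Let $\mathcal P=\{(c,d):c<d\}$. For $(c,d)\in\mathcal P$, the *gap* between the two classes is $g_{cd}(\omega)=a_d(\omega)-b_c(\omega)$. Gaps are continuous, concave and positively homogeneous. By separability, $g(\omega_0)>0$ for some $\omega_0$.

All gaps are determined by $n=2R-3$ numbers. Define $s(\omega)\in\mathbb R^n$ and a linear map $B:\mathbb R^n\to\mathbb R^{\mathcal P}$ by
$$s_{2k-1}=a_{k+1}-b_k\ \ (1\le k<R),\qquad s_{2k-2}=b_k-a_k\ \ (1<k<R),\qquad (Bs)_{cd}=\sum_{j=2c-1}^{2d-3}s_j .$$
The odd coordinates of $s(\omega)$ are the adjacent gaps, and the even ones are the widths of the inner classes. We have $g(\omega)=Bs(\omega)$, and $s(\omega)\ge0$ whenever $g(\omega)\ge0$.

A vector $y\in\mathbb R^q_+$ of target values for the criteria imposes requirements on the margins and on the gaps:
$$Y_{cd}(y)=\max_i\lambda^i_{cd}y_i\quad(c\ne d),\qquad N_{cd}(y)=\max_{c\le k<d}\big(Y_{c,k+1}(y)+Y_{d,k}(y)\big)\quad(c<d). \tag{2}$$
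Each $N_{cd}$ is a maximum of linear forms with nonnegative coefficients. By Definition 1, $N(y)>0$ if $y>0$, and every set $\{y\ge0:N(y)\le h\}$ is compact. Let $\mathcal B(\omega,y)$ be the set of $\beta$ with $L_k\le\beta^k\le U_k$ for all $k$, where
$$L_k=\max_{c\le k}\big(b_c(\omega)+Y_{c,k+1}(y)\big),\qquad U_k=\min_{d>k}\big(a_d(\omega)-Y_{d,k}(y)\big).$$

**Proposition 3** *Let $y>0$.*

(i) *$\beta\in\mathcal B(\omega,y)$ if and only if $(\omega,\beta)$ is separating and $\|\omega\|\rho(\omega,\beta)\ge y$.*

(ii) *$\mathcal B(\omega,y)\neq\emptyset$ if and only if $g(\omega)\ge N(y)$.*

The proof is in Appendix A.1.

The index counts how many of the requirements in (ii) can be binding while varying independently. A subscript $T$ denotes restriction to the coordinates in $T$.

**Definition 4** For nonempty $T\subseteq\mathcal P$, let
$$Q_T=\{(y,s):\ y>0,\ s\ge0,\ N(y)\le Bs,\ N_T(y)=(Bs)_T\},\qquad Z_T=\{(Bs)_T:(y,s)\in Q_T\}.$$
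The *index* of the system is $r=\max_T\dim Z_T$.

To make sense of the dimension, choose for each $\pi\in T$ a linear form attaining the maximum $N_\pi(y)$. These choices express $Q_T$ as a finite union of convex cones, each defined by linear equations and inequalities. Hence $Z_T$ is also a finite union of convex cones, and $\dim Z_T$ is the largest of their dimensions. Each of these cones is a linear image both of a subset of $\mathbb R^q$ and of a subset of $\mathbb R^n$. Therefore
$$r\le\min\{q,\,2R-3\}.$$
Neither the data nor the norm enters the definition.

## 4 Maximizing all criteria at once. The separable case

Consider the problem
$$\max\{\rho(\omega,\beta):(\omega,\beta)\text{ separating}\}. \tag{3}$$
A separating classifier with value $\rho$ is *Pareto-optimal* if no other has value $\rho'\gneq\rho$. It is *weakly efficient* if no other has value $\rho'>\rho$. For $y>0$ and $z\in Z_T$, we use the convex problems
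$$\min\{\|\omega\|:g(\omega)\ge N(y)\}, \tag{$P_y$}$$
$$\min\{\|\omega\|:g_T(\omega)\ge z\}. \tag{$P_{T,z}$}$$
Both have polyhedral feasible sets and a positive minimum. Let $Z_T^1$ be the set of $z\in Z_T$ whose coordinates add up to one. Its dimension is at most $r-1$.

**Theorem 5** (Characterization of the Pareto set) *For any system and any norm, the following are equivalent:*

(i) *$(\omega,\beta)$ is weakly efficient for (3).*

(ii) *For some $y>0$, $\omega$ solves $(P_y)$ and $\beta\in\mathcal B(\omega,y)$.*

(iii) *After multiplying $(\omega,\beta)$ by a positive scalar, there are $T$, $z\in Z^1_T$ and $y>0$ such that $N_T(y)=z$, $\omega$ solves $(P_{T,z})$ and $\beta\in\mathcal B(\omega,y)$.*

*The classifier is Pareto-optimal if and only if $T,z,y$ in (iii) can be chosen so that*
$$\text{no solution }\omega'\text{ of }(P_{T,z})\text{ satisfies }g(\omega')\ge N(y')\text{ with }y'\gneq y. \tag{4}$$

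The proof is in Appendix A.2.

For a strictly convex norm, (4) just says that $y$ is a maximal point of the polytope $\{y'\ge0:N(y')\le g(\omega)\}$.

For the grouping by sign, $N_{cd}(y)=y_1+y_2$ for all pairs. Hence $r=1$, and (4) holds automatically because a solution of $(P_{T,z})$ must have an active constraint. Normalize $y=(1-\Lambda,1+\Lambda)$ with $\Lambda\in(-1,1)$. Then $(P_y)$ does not depend on $\Lambda$, and $\mathcal B(\omega,y)$ is a fixed box shifted by $-\Lambda$ in every coordinate. This gives Theorem 7 and Corollary 8 of Carrizosa and Martin-Barragan (2011).

The number of parameters in Theorem 5 is the right one. Let $\Omega$ be the set of directions $\omega/\|\omega\|$ of the Pareto-optimal classifiers, and let $\dim\Omega$ be its covering dimension.

**Theorem 6** *Consider any system of index $r$.*

(i) *For every separable training set and every strictly convex norm, $\Omega$ is nonempty and connected, and $\dim\Omega\le r-1$.*

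(ii) *There is a separable training set of $2R-2$ objects in $\mathbb R^{2R-3}$ for which, under the Euclidean norm, $\dim\Omega=r-1$.*

The proof is in Appendix A.3.

As a consequence, the biobjective theorem has a converse.

**Corollary 7** *The following are equivalent:*

(i) *For every separable training set, under the Euclidean norm, all Pareto-optimal classifiers have the same direction.*

(ii) *$r=1$.*

*For a grouping with $q\ge2$, they are also equivalent to:*

(iii) *$q=2$, and the types $(k,k+1)$ and $(k+1,k)$ are in different groups for every $k$.*

The proof is in Appendix A.4.

When $r>1$, we ask how much is lost by keeping only a few score functions.

**Definition 8** A set $F$ of unit vectors is an *$\alpha$-cover* if, for every separating $(\omega,\beta)$, there is a separating $(\omega^*,\beta^*)$ with $\omega^*\in F$ and $\rho(\omega^*,\beta^*)\ge\rho(\omega,\beta)/\alpha$.

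**Theorem 9** (One score function) *For any system of index $r$, any separable training set and any norm, there is an $r$-cover with a single element. If the norm is strictly convex, $r$ can be replaced by $1+\dim\Omega$.*

The proof is in Appendix A.5.

The best single score function can be found by convex programming. Let
$$\mathcal Y=\{y>0:\ N(y)\le g(\omega)\text{ for some }\omega\text{ with }\|\omega\|\le1\}.$$
This set is convex. By Proposition 3, it consists of the positive vectors lying below the value of some separating classifier, and
$$F\text{ is an }\alpha\text{-cover}\iff\text{for each }y\in\mathcal Y\text{ some }\omega^*\in F\text{ has }\alpha g(\omega^*)\ge N(y). \tag{5}$$
Put $M_\pi=\sup_{y\in\mathcal Y}N_\pi(y)$, which requires maximizing at most $Rq^2$ linear forms over $\mathcal Y$. Then $\min\{\|\omega\|:g(\omega)\ge M\}$ is the best factor for one score function, and a normalized minimizer attains it.

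For the full grouping, the results take a simpler form. The score function alone decides Pareto optimality, and the thresholds can be moved independently of each other.

**Theorem 10** *Consider the full grouping.*

(i) *A separating $(\omega,\beta)$ with $\|\omega\|=1$ is Pareto-optimal if and only if no unit vector $\omega'$ has $g(\omega')\gneq g(\omega)$.*

(ii) *If the norm is strictly convex, $\Omega$ consists of the normalized solutions of*
$$\min\{\|\omega\|:g(\omega)\ge Bs\},$$
*where $s\ge0$, $\sum_js_j=1$, and the odd coordinates of $s$ are positive.*

(iii) *If $(\omega^*,s^*)$ solves*
$$\max\Big\{\sum_{j=1}^{2R-3}\log s_j:\ s>0,\ Bs\le g(\omega),\ \|\omega\|\le1\Big\}, \tag{6}$$
*then $\{\omega^*\}$ is a $(2R-3)$-cover, for the full grouping and for every other system as well.*

The proof is in Appendix A.6.

**Theorem 11** *The following groupings have the indices shown.*

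| Errors $(c,d)$ grouped by | Number of criteria $q$ | Index $r$ |
|---|---|---|
| sign of $d-c$ | $2$ | $1$ |
| true rank $c$ | $R$ | $R-1$ |
| predicted rank $d$ | $R$ | $R-1$ |
| difference $d-c$ | $2R-2$ | $R-1$ |
| unordered pair $\{c,d\}$ | $R(R-1)/2$ | $2R-3$ |
| ordered pair $(c,d)$ | $R(R-1)$ | $2R-3$ |

*For each of them, and for $0<\varepsilon\le1$:*

(i) *For every $\alpha<r$, some separable Euclidean training set has no $\alpha$-cover with a single element.*

(ii) *Every separable training set has, under any norm, a $(1+\varepsilon)$-cover with at most $(9/\varepsilon)^{r-1}$ elements.*

(iii) *For some separable Euclidean training set, every $(1+\varepsilon)$-cover has at least $(1/\varepsilon)^{r-1}$ elements.*

The proof is in Appendix A.7.

The bound in (ii) does not involve the number of objects, the number of predictors or the size of the margins.

## 5 Non-separable classes: soft margins

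We use the slack variables and constraints of Problem (22) in Carrizosa and Martin-Barragan (2011). The vector $\omega$ is replaced by $w=(\omega,\xi,\tilde\xi)$, which ranges over the cone $W$ defined by $\xi,\tilde\xi\ge0$. The norm is now a norm on $w$. Put
$$b_c(w)=\max_{u\in I^c}(\omega^\top x^u-\xi^u)\quad(c<R),\qquad a_c(w)=\min_{u\in I^c}(\omega^\top x^u+\tilde\xi^u)\quad(c>1).$$
A classifier $(w,\beta)$ is *feasible* if $\beta^1\le\dots\le\beta^{R-1}$ and $b_k(w)<\beta^k<a_{k+1}(w)$ for all $k$. Margins, gaps, covers and $\Omega$ are defined as before, with feasible classifiers in place of separating ones.

Two things change. First, the order of the thresholds is no longer automatic. We therefore keep only the nondecreasing vectors in $\mathcal B(w,y)$, and replace $N$ by
$$\tilde N_{cd}(y)=\max_{c\le k\le l<d}\big(Y_{c,k+1}(y)+Y_{d,l}(y)\big).$$
Second, the widths $b_k-a_k$ may be negative. We therefore define the sets $Z_T$ and the *soft index* $\tilde r$ by Definition 4 with $\tilde N$ in place of $N$, and with $s$ unrestricted in sign. Again $\tilde r\le\min\{q,2R-3\}$.

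**Theorem 12** *With these replacements, Theorems 5, 6(i) and 9 hold for every training set, with $\tilde r$ in place of $r$. For the full grouping, $\tilde r=2R-3$, and no smaller factor in Theorem 9 is valid for all training sets and all norms $\|w\|^2=|\omega|^2+C(|\xi|^2+|\tilde\xi|^2)$, $C>0$.*

The proof is in Appendix A.8.

For the grouping by sign, $\tilde N_{cd}(y)=y_1+y_2$ and $\tilde r=1$. This is the case treated in Theorem 11 and Corollary 12 of Carrizosa and Martin-Barragan (2011).

## 6 Two illustrative examples

Both examples have three ranks and use the Euclidean norm.

**Example 13** Let the classes be $\{(0,0,0)\}$, $\{(1,0,0),(1,1,0)\}$ and $\{(1,1,1)\}$. Then
$$g_{12}\le\omega_1,\qquad g_{23}\le\omega_3,\qquad g_{13}\le\omega_1+\omega_2+\omega_3,$$
with equality for $\omega\ge0$. Under the grouping by sign, $\Omega$ is the point $(1,0,1)/\sqrt2$. Under the grouping by true rank, $(P_y)$ has solution $(y_1+y_2,\,0,\,y_2+y_3)$, so $\Omega$ is an arc. Under the full grouping, the optimality conditions for the problems in Theorem 10(ii) give the nonnegative combinations of $(1,0,0)$, $(0,0,1)$ and $(1,1,1)$ with $\omega_1,\omega_3>0$. Thus $\Omega$ is a spherical triangle without two of its vertices. The dimensions $0,1,2$ match the indices $1,2,3$.

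**Example 14** The score function of the biobjective model cannot, in general, be used in Theorem 9. Let the classes be $\{(-h,0)\}$, $\{(0,0)\}$ and $\{(0,1)\}$, with $h>0$ small, so that $g_{12}=h\omega_1$ and $g_{23}=\omega_2$. The biobjective model selects the direction of $(1,h)$, for which $\rho_{23}<h$ for all separating thresholds. Other separating classifiers have $\rho_{23}$ arbitrarily close to $1$, so the loss under the full grouping is at least $1/h$. In contrast, $\omega^*=(1,1)/\sqrt2$ satisfies $\sqrt2\,g(\omega^*)\ge g(\omega)$ for every unit $\omega$. Hence it is a $\sqrt2$-cover for every $h$.

## 7 Conclusions

The index of a system of criteria determines the largest possible dimension of the set of Pareto-optimal score functions. It also bounds the loss incurred by training one score function and tuning only its thresholds. The description of the Pareto set by translations belongs to index one. With different and unknown costs for all types of error, the index is $2R-3$, and a single convex problem achieves this factor.

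Three questions are left open. We proved that the factor $r$ is optimal for the groupings of Theorem 11, but we have not determined the optimal factor for every system. We do not know whether a data-independent bound of order $\varepsilon^{-(r-1)}$ holds for every system. Finally, our results do not cover asymmetric margins for classifiers with one score function per class.

## Appendix: Proofs

### A.1 Proof of Proposition 3

The condition $\beta\in\mathcal B(\omega,y)$ says that the numerator of every $\rho_{cd}$ in (1) is at least $Y_{cd}(y)$. Since $Y_{cd}(y)>0$ for adjacent types, this implies separation. For a separating classifier, all the numerators are positive. The inequalities with zero weight then hold automatically, and the others say that $\|\omega\|\rho^i\ge y_i$ for all $i$. This proves (i).

The box is nonempty if and only if $L_k\le U_k$ for all $k$. This means $b_c+Y_{c,k+1}\le a_d-Y_{d,k}$ whenever $c\le k<d$, which is $g(\omega)\ge N(y)$. ∎

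### A.2 Proof of Theorem 5

*(i) implies (ii).* Take $y=\|\omega\|\rho(\omega,\beta)$. By Proposition 3, $\beta\in\mathcal B(\omega,y)$ and $\omega$ is feasible for $(P_y)$. If a feasible $\omega'$ had smaller norm, any $\beta'\in\mathcal B(\omega',y)$ would give $\rho(\omega',\beta')\ge y/\|\omega'\|>\rho(\omega,\beta)$.

*(ii) implies (iii).* Let $T=\{\pi:g_\pi(\omega)=N_\pi(y)\}$ and $z=N_T(y)$. The set $T$ is nonempty, since otherwise $\omega$ could be shortened. Also $(y,s(\omega))\in Q_T$, so $z\in Z_T$.

Suppose that $g_T(\omega')\ge z$ and $\|\omega'\|<\|\omega\|$. For small $\tau>0$, the vector $(1-\tau)\omega+\tau\omega'$ satisfies the constraints of $(P_y)$ in $T$ by concavity, and the others by continuity. Its norm is smaller than $\|\omega\|$, a contradiction. Thus $\omega$ solves $(P_{T,z})$. Dividing $\omega,\beta,y,z$ by $\sum_\pi z_\pi$ gives (iii).

*(iii) implies (i).* We have $\|\omega\|\rho(\omega,\beta)\ge y$. A classifier $(\omega',\beta')$ that is better in every criterion can be scaled so that $\|\omega'\|<\|\omega\|$ and $\|\omega'\|\rho(\omega',\beta')\ge y$. Then $g_T(\omega')\ge z$, contradicting the optimality of $\omega$.

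*Pareto optimality.* Let $(\omega,\beta)$ be Pareto-optimal and choose $T,z,y$ as above, so that $y=\|\omega\|\rho(\omega,\beta)$. If $\omega',y'$ violated (4), then $\|\omega'\|=\|\omega\|$, and any $\beta'\in\mathcal B(\omega',y')$ would give a dominating classifier.

Conversely, assume (iii), and let $(\omega',\beta')$ dominate $(\omega,\beta)$. Scale it so that $\|\omega'\|=\|\omega\|$, and put $y'=\|\omega'\|\rho(\omega',\beta')$. Then $y'\gneq y$ and $g(\omega')\ge N(y')\ge N(y)$. So $\omega'$ solves $(P_{T,z})$, and (4) fails. ∎

### A.3 Proof of Theorem 6

We use the following standard facts on the covering dimension of separable metric spaces (Engelking 1978). It is a topological invariant, it does not increase on subspaces, and it equals $m$ for $\mathbb R^m$ and for an $m$-simplex. A space that is a countable union of closed subsets of dimension at most $m$ has dimension at most $m$.

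**Part (i).** By strict convexity, $(P_y)$ has a unique solution $\omega(y)$. Put $f(y)=\omega(y)/\|\omega(y)\|$.

*The map $f$ is continuous.* Let $y^m\to y>0$. The gaps are superadditive, so $\omega(y)+\tau_m\omega_0$ is feasible for $(P_{y^m})$ for suitable $\tau_m\to0$. Hence $\limsup\|\omega(y^m)\|\le\|\omega(y)\|$. Every cluster point of $\omega(y^m)$ is feasible for $(P_y)$, and therefore equals $\omega(y)$.

*The image of $f$ is $\Omega$.* By Theorem 5, the image contains $\Omega$. Given $y>0$, choose a maximal point $\bar y$ of the compact set $\{y'\ge y:N(y')\le g(\omega(y))\}$, and choose $\beta\in\mathcal B(\omega(y),\bar y)$. Suppose that $(\omega',\beta')$ dominates $(\omega(y),\beta)$, with $\|\omega'\|=\|\omega(y)\|$. Then $g(\omega')\ge N(y')$ for some $y'\gneq\bar y$. Uniqueness gives $\omega'=\omega(y)$, contradicting the maximality of $\bar y$. So $f(y)\in\Omega$. In particular, $\Omega$ is nonempty and connected.

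*The dimension bound.* For nonempty $T$, let $A_T$ be the set of $y>0$ for which the active set of $\omega(y)$ in $(P_y)$ is exactly $T$. These sets cover the open orthant. Each is the intersection of a relatively closed set with an open set, and hence is a countable union of compact sets. The same is then true of $f(A_T)$.

On $f(A_T)$, define the continuous map
$$\psi_T(\omega)=g_T(\omega)\Big/\sum_{\pi\in T}g_\pi(\omega).$$
By A.2, $\psi_T(\omega)\in Z_T^1$, and $\omega$ is the normalization of the unique solution of $(P_{T,\psi_T(\omega)})$. Thus $\psi_T$ is injective, and it embeds every compact subset of $f(A_T)$ in $Z_T^1$. The set $Z^1_T$ lies in finitely many affine spaces of dimension at most $r-1$. So $\Omega$ is a countable union of compact sets of dimension at most $r-1$.

**Part (ii).** Let $e_1,\dots,e_n$ be the unit vectors of $\mathbb R^n$, and put $x_0=0$ and $x_j=e_1+\dots+e_j$. Take the classes
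$$I^1=\{x_0\},\qquad I^c=\{x_{2c-3},x_{2c-2}\}\quad(1<c<R),\qquad I^R=\{x_n\}.$$
Since $\omega^\top(x_{2d-3}-x_{2c-2})=(B\omega)_{cd}$, we have
$$g(\omega)\le B\omega\text{ for all }\omega,\qquad g(\omega)=B\omega\text{ for }\omega\ge0. \tag{7}$$
In particular, the classes are separable. We use norms of the form
$$\|\omega\|^2=\ell(\omega)^2+\eta|\omega|^2, \tag{8}$$
with $\ell$ linear and $\eta>0$. Such a norm equals $|G\omega|$ for an invertible matrix $G$. Replacing each $x_j$ by $G^{-\top}x_j$ gives an equivalent instance with the Euclidean norm.

Choose $T$ and a convex cone in $Q_T$ whose image in $Z_T$ has dimension $r$. In this cone choose $r$ points whose images are linearly independent and have coordinate sum one. Their convex hull $D\subseteq Q_T$ is an $(r-1)$-simplex on which $(y,s)\mapsto(Bs)_T$ is injective. Put
$$\ell(\omega)=\sum_{\pi\in T}(B\omega)_\pi,\qquad S=\max_{(y,s)\in D}|s|.$$

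Fix $(y,s)\in D$. By (7), $s$ is feasible for $(P_y)$, and $\ell(s)=1$. Every feasible $\omega$ satisfies
$$\ell(\omega)\ge\sum_{\pi\in T}g_\pi(\omega)\ge\sum_{\pi\in T}N_\pi(y)=1. \tag{9}$$
Let $\omega=\omega(y)$ and write $\ell(\omega)=1+\delta$, with $\delta\ge0$. From $\|\omega\|\le\|s\|$ we get $|\omega|\le S$.

The bound of Hoffman (1952) states that the distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation, with a constant depending only on the coefficient matrix. Apply it to the polyhedron $\{\omega':g(\omega')\ge N(y),\ \ell(\omega')\le1\}$, which contains $s$. We obtain a feasible $\omega'$ with $\ell(\omega')=1$ and $|\omega'-\omega|\le H\delta$, where $H>0$ is independent of $y$, $s$ and $\eta$. Therefore
$$0\le\|\omega'\|^2-\|\omega\|^2\le-2\delta-\delta^2+\eta(2SH\delta+H^2\delta^2).$$
Choose $\eta<\min\{1/(SH),1/H^2\}$. Then $\delta=0$, and (9) gives $g_T(\omega(y))=N_T(y)=(Bs)_T$.

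Thus $(Bs)_T$ is recovered by normalizing $g_T(f(y))$ to have coordinate sum one. The continuous map $(y,s)\mapsto f(y)$ is therefore injective on $D$, and it embeds an $(r-1)$-simplex in $\Omega$. ∎

### A.4 Proof of Corollary 7

A connected metric space of dimension zero is a point. Hence (i) and (ii) are equivalent by Theorem 6.

Assume (iii). Then $N_{k,k+1}(y)=y_1+y_2$ for all $k$. If $y>0$, $s\ge0$, $N(y)\le Bs$ and $d-c\ge2$, then
$$(Bs)_{cd}\ge2(y_1+y_2)>2\max\{y_1,y_2\}\ge N_{cd}(y).$$
So $Q_T$ is empty unless $T$ consists of adjacent pairs, and then $Z_T$ lies on a line. Hence $r=1$.

Conversely, let a grouping with $q\ge2$ have $r=1$. For $y>0$, set $s_{2k-1}=N_{k,k+1}(y)$, and give all even coordinates of $s$ the least common value $\tau(y)\ge0$ for which $Bs\ge N(y)$. This value exists because every nonadjacent row of $B$ involves an even coordinate. The function $\tau$ is continuous and positively homogeneous.

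With $T$ the set of adjacent pairs, this construction shows that $N_T(y)\in Z_T$ for all $y>0$. Each $N_{k,k+1}$ is a linear form with coefficient sum two. Since $r=1$, these forms are proportional, so they all equal one form $\gamma(y)=y_i+y_j$.

Suppose that there is a group $l\notin\{i,j\}$. As $y_l\to\infty$ with the other coordinates fixed, $\gamma$ is constant and $\tau\to\infty$. By continuity and homogeneity, the points $(\gamma(y),\tau(y))$ with $\tau(y)>0$ cover a nonempty open subset of the plane. For each such $y$, some nonadjacent pair $(c,d)$ is binding, so
$$\big(\gamma,\ (d-c)\gamma+(d-c-1)\tau\big)\in Z_{\{(1,2),(c,d)\}}.$$
Since $r=1$, this confines $(\gamma,\tau)$ to finitely many lines, a contradiction. So $i$ and $j$ are the only groups, and $q\ge2$ gives $i\ne j$. This is (iii). ∎

### A.5 Proof of Theorem 9

We start with the Helly-type lemma mentioned in Sect. 2.

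**Lemma 15** *Let $K\subset\mathbb R^q$ be compact and convex, and let $f:K\to X$ be continuous, where $X$ is a metric space of covering dimension at most $t-1$. Let $C_1,\dots,C_m$ be closed convex subsets of $K$ such that any $t$ or fewer of them have a common point. Then $\bigcap_jf(C_j)\ne\emptyset$.*

*Proof* Otherwise the sets $X\setminus f(C_j)$ form a finite open cover of $X$. It has a finite open refinement $(V_l)$ in which each point belongs to at most $t$ sets. Choose $j(l)$ with $V_l\cap f(C_{j(l)})=\emptyset$, and put
$$\Phi(y)=\bigcap_{l:\,f(y)\in V_l}C_{j(l)}.$$
The values of $\Phi$ are nonempty, compact and convex. For $y'$ near $y$ we have $\Phi(y')\subseteq\Phi(y)$, so the graph of $\Phi$ is closed. By the theorem of Kakutani (1941), such a correspondence on a compact convex set has a fixed point $y\in\Phi(y)$. Take $l$ with $f(y)\in V_l$. Then $y\in C_{j(l)}$, contradicting the choice of $j(l)$. ∎

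Assume first that the norm is strictly convex. Put $t=1+\dim\Omega$, so that $t\le r$, and let $f$ be the map of A.3. For $y\in\mathcal Y$ we have $\|\omega(y)\|\le1$, and hence $g(f(y))\ge N(y)$.

Take $y^1,\dots,y^m\in\mathcal Y$. Let $K\subseteq\mathcal Y$ be their convex hull, and let
$$C_j=\{y\in K:y\ge y^j/t\}.$$
The average of $t$ or fewer of the points $y^j$ lies in all the corresponding sets $C_j$. By Lemma 15, there are $\omega^*\in\Omega$ and points $\hat y^j\in C_j$ with $f(\hat y^j)=\omega^*$ for all $j$. Consequently
$$g(\omega^*)\ge N(\hat y^j)\ge N(y^j)/t\qquad(j=1,\dots,m).$$
So the compact sets $\{\omega:\|\omega\|=1,\ tg(\omega)\ge N(y)\}$, $y\in\mathcal Y$, have the finite intersection property. By (5), any point common to all of them is a $t$-cover.

Now let the norm be arbitrary and let $\delta>0$. Adding a small positive multiple of the Euclidean norm gives a strictly convex norm with $\|\cdot\|\le\|\cdot\|'\le(1+\delta)\|\cdot\|$. The set $\mathcal Y$ for the new norm contains $\mathcal Y/(1+\delta)$, and the index is unchanged. Hence some $\omega_\delta$ with $\|\omega_\delta\|\le1$ satisfies $r(1+\delta)g(\omega_\delta)\ge N(y)$ for all $y\in\mathcal Y$. A cluster point $\omega^*$ as $\delta\to0$ satisfies $rg(\omega^*)\ge N(y)$ for all such $y$. It is nonzero, and normalizing it preserves these inequalities. ∎

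### A.6 Proof of Theorem 10

(i) For a separating classifier with $\|\omega\|=1$,
$$\rho_{c,k+1}+\rho_{d,k}=g_{cd}(\omega)\qquad(c\le k<d). \tag{10}$$
Thus $N(\rho(\omega,\beta))=g(\omega)$. Every margin occurs in one of the sums (10). Hence a dominating classifier with $\|\omega'\|=1$ has $g(\omega')\gneq g(\omega)$.

Conversely, let $\omega'$ be a unit vector with $g(\omega')\gneq g(\omega)$. Proposition 3 gives $\beta'$ with $\rho(\omega',\beta')\ge\rho(\omega,\beta)$, and equality is excluded by (10).

(ii) Let $\omega\in\Omega$. By (i), it minimizes the norm subject to $g(\omega')\ge g(\omega)=Bs(\omega)$, and we can rescale $s(\omega)$ to have sum one. Conversely, let $\omega$ solve one of the stated problems. Then $g(\omega)\ge Bs>0$, so $\omega$ admits separating thresholds. A vector of the same norm with gaps at least as large solves the same problem, and hence equals $\omega$. Now apply (i).

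(iii) The set
$$\Sigma=\{s\ge0:Bs\le g(\omega)\text{ for some }\|\omega\|\le1\}$$
is compact and convex, and it contains a positive vector. So (6) has a solution, and $\|\omega^*\|=1$ by homogeneity. The first-order condition at $s^*$ is
$$\sum_js_j/s_j^*\le n\qquad\text{for all }s\in\Sigma,$$
and it implies $s\le ns^*$. For a separating classifier with $\|\omega\|=1$, it follows that $g(\omega)=Bs(\omega)\le nBs^*\le ng(\omega^*)$. Proposition 3 then gives the assertion for any system. ∎

### A.7 Proof of Theorem 11

Let $t$ be the number in the last column of the table. We first verify two properties.

**(U)** There is a nonnegative matrix $E$ with $t$ columns, and no zero row or column, such that whenever $y>0$, $s\ge0$ and $N(y)\le Bs$, some $\sigma\ge0$ satisfies $N(y)\le E\sigma\le Bs$.

**(L)** There are pairs $\pi_1,\dots,\pi_t$ and vectors $y^j\ge0$, $s^j\ge0$ with
$$N(y^j)\le Bs^j,\qquad N_{\pi_j}(y^j)=(Bs^j)_{\pi_j}=1,\qquad (Bs^j)_{\pi_i}=0\ \text{ for }i<j.$$

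Note that $Be_{2k-1}$ is the indicator of the pairs with $c\le k<d$, and $Be_{2k-2}$ is the indicator of those with $c<k<d$.

*Sign.* For (U), take a column of ones and $\sigma=y_1+y_2$. For (L), take $\pi_1=(1,2)$, $y^1=(1,0)$ and $s^1=(1,\dots,1)$.

*True rank and predicted rank.* Here $N_{cd}(y)$ equals $y_c+y_d$ and $\max_{c\le k<d}(y_k+y_{k+1})$, respectively. In both cases $N_{cd}\le\sum_{k=c}^{d-1}N_{k,k+1}$. So (U) holds with the odd columns of $B$ and the odd coordinates of $s$. For (L), take $\pi_j=(j,j+1)$, let $y^j$ be the unit vector of rank $j+1$, and let $s^j=e_{2j-1}+e_{2j+1}$, omitting the second term if $j=R-1$.

*Difference.* Here $N_{cd}(y)$ depends on the pair only through $d-c$. So (U) holds with $E\sigma=N(y)$, where column $l$ of $E$ is the indicator of $d-c=l$. For (L), take $\pi_j=(1,j+1)$, let $y^j$ be the unit vector of the difference $+j$, and let $s^j=\sum_{k=j}^{R-1}e_{2k-1}$. Then $N(y^j)$ is the indicator of $d-c\ge j$, and the conditions follow.

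*Unordered and ordered pairs.* Property (U) holds with $E=B$. For (L), list first the pairs $(k,k+1)$, with $s=e_{2k-1}$, and then the pairs $(k-1,k+1)$, with $s=e_{2k-2}$. In each case let $y$ be the unit vector of the group containing that pair, except that it is halved for adjacent unordered pairs. Then $N(y)$ vanishes wherever $Bs$ does, is at most one, and equals one at the listed pair. For the unordered pair $\{k-1,k+1\}$, this uses that its two types involve different thresholds, so they never occur in the same sum in (2).

**Lower bounds.** Fix $\kappa\in(0,1)$. Use the training set of A.3 and the norm (8), with
$$\ell(\omega)=\sum_{j=1}^t\delta^j(B\omega)_{\pi_j},\qquad 0<\delta<1.$$
By (L), $\ell(\delta^{-j}s^j)\to1$ as $\delta\to0$. Choose $\delta$, and then $\eta$, so small that $\|\kappa\delta^{-j}s^j\|<1$ for all $j$.

Take $y^0>0$ and $s^0\ge0$ with $N(y^0)\le Bs^0$, and add a small multiple of $(y^0,s^0)$ to $\kappa\delta^{-j}(y^j,s^j)$. By (7) and the subadditivity of $N$, this gives $\bar y^j\in\mathcal Y$ with $\bar y^j\ge\kappa\delta^{-j}y^j$. For $\theta$ in the unit simplex $\Delta\subset\mathbb R^t$, the vector $y(\theta)=\sum_j\theta_j\bar y^j$ belongs to $\mathcal Y$. For all $\theta\in\Delta$, all $j$ and all $\omega$, we have
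$$\delta^jN_{\pi_j}(y(\theta))\ge\kappa\theta_j,\qquad \sum_j\delta^jg_{\pi_j}(\omega)\le\ell(\omega)\le\|\omega\|. \tag{11}$$

For a unit vector $\omega$, put $v_j=\alpha\delta^jg_{\pi_j}(\omega)/\kappa$. By (11), $\sum_jv_j\le\alpha/\kappa$, and $\alpha g(\omega)\ge N(y(\theta))$ implies $\theta\le v$.

If $\{\omega\}$ is an $\alpha$-cover, then every $v_j$ is at least one, so $\alpha\ge\kappa t$. Since $\kappa<1$ is arbitrary, Theorem 9 gives $r\ge t$. By (U), every $Z_T$ lies in a linear image of $\mathbb R^t$, so $r\le t$. This proves the table and (i).

For $t=1$, part (iii) is trivial and part (ii) follows from Theorem 9. Let $t\ge2$ and $\alpha=1+\varepsilon$. The set $\{\theta\in\mathbb R^t:\sum_j\theta_j=1,\ \theta\le v\}$ is either empty or a reflected copy of $\Delta$, scaled by $\sum_jv_j-1$. Comparing $(t-1)$-dimensional volumes, an $\alpha$-cover has at least $(\alpha/\kappa-1)^{-(t-1)}$ elements. For $\kappa$ close to one, the ceiling of this number equals $\lceil\varepsilon^{-(t-1)}\rceil$. This proves (iii).

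**Upper bound.** The set
$$\Sigma=\{\sigma\ge0:E\sigma\le g(\omega)\text{ for some }\|\omega\|\le1\}$$
is compact and convex, and it contains a positive vector. Rescale the columns of $E$ so that $\sum_j\log\sigma_j$ is maximized over $\Sigma$ at $\mathbf 1=(1,\dots,1)$. As in A.6, $\sum_j\sigma_j\le t$ on $\Sigma$.

For each $m\in\mathbb Z^{t-1}_+$ such that $\{\sigma\in\Sigma:\sigma_j\ge\varepsilon m_j\text{ for }j<t\}$ is nonempty, let $\sigma^m$ maximize the last coordinate over this set. By convexity, $(\sigma^m+\varepsilon\mathbf 1)/(1+\varepsilon)\in\Sigma$. So there is a unit vector $\omega^m$ with
$$(1+\varepsilon)g(\omega^m)\ge E(\sigma^m+\varepsilon\mathbf 1).$$

Given $y\in\mathcal Y$, property (U) provides $\sigma\in\Sigma$ with $N(y)\le E\sigma$. For $m_j=\lfloor\sigma_j/\varepsilon\rfloor$, $j<t$, we have $\sigma\le\sigma^m+\varepsilon\mathbf 1$. By (5), the vectors $\omega^m$ form a $(1+\varepsilon)$-cover. Every $m$ used has $\sum_jm_j\le t/\varepsilon$, so their number is at most
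$$\binom{\lfloor t/\varepsilon\rfloor+t-1}{t-1}\le\big(\mathrm e(1+2/\varepsilon)\big)^{t-1}\le(9/\varepsilon)^{t-1}.\qquad∎$$

### A.8 Proof of Theorem 12

All margins of a feasible classifier are positive, because its thresholds are ordered. Hence Proposition 3(i) holds with the same proof.

The box contains a nondecreasing vector if and only if $L_k\le U_l$ for all $k\le l$. Necessity is clear, and for sufficiency take $\beta^l=\max_{k\le l}L_k$. These inequalities say that $g(w)\ge\tilde N(y)$, which gives Proposition 3(ii).

Apart from Proposition 3, the arguments in A.2, A.3(i) and A.5 use only the following facts.

- The variable ranges over a closed convex cone in a finite-dimensional space.
- The gaps are continuous, concave and positively homogeneous, and all are positive at some point.
- The requirements are maxima of linear forms with nonnegative coefficients, are positive for $y>0$, and have compact joint sublevel sets in $\mathbb R^q_+$.
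- If a feasible point of $(P_y)$ has nonempty active set $T$, its gaps in $T$ form a vector of $Z_T$.

The first fact holds for $W$, and the third for $\tilde N$. For the second, the point with $\omega=0$ and all slacks equal to one has all gaps equal to two. The fourth follows from $g(w)=Bs(w)$, since $s$ is now unrestricted in sign. Thus those arguments apply unchanged.

For the full grouping, take the Euclidean form of the lower-bound instance in A.7, with $t=2R-3$. The vectors $\bar y^j$ remain attainable, with zero slacks. Let $\{w\}$ be an $\alpha$-cover, where $w=(\omega,\xi,\tilde\xi)$ and $\|w\|=1$. Then $|\omega|\le1$, and every slack is at most $C^{-1/2}$. Hence $g_\pi(w)\le g_\pi(\omega)+2C^{-1/2}$ for all $\pi$. Since $\tilde N\ge N$, (11) gives
$$\kappa t\le\alpha\sum_j\delta^jg_{\pi_j}(w)\le\alpha\big(1+2tC^{-1/2}\big).$$
Taking $\kappa$ close to one and $C$ large excludes any given $\alpha<2R-3$. The soft version of Theorem 9 then gives $\tilde r\ge2R-3$, so equality holds. ∎
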